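# A short proof of the adaptive risk bound for linear functionals in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the risk bound of Goldenshluger and Pereverzev for their estimator of $\langle f,x\rangle$, which adapts to the smoothness of both $x$ and $f$. The estimator is unchanged. Its analysis is reduced to one deterministic inequality and two estimates for a single normal variable. The constants are explicit, and the remainder no longer grows with the number of candidate smoothness indices. We also weaken the original hypotheses, which are inconsistent if read literally, and correct a misprinted exponent.

*Key words and phrases:* adaptive estimation, Hilbert scales, inverse problems, Lepski's method, linear functionals.

## 1 Introduction

Let $A:\mathbb X\to\mathbb Y$ be a compact one-to-one linear map between real Hilbert spaces. Suppose that a solution of $Ax=y$ is accessible only through the data
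$$y_\varepsilon=Ax+\varepsilon\xi .$$
In the *white noise model*, $\langle\xi,\phi\rangle$ is normal with mean zero and variance $\|\phi\|^2$ for each $\phi\in\mathbb Y$. In the *density model*, $\varepsilon=n^{-1/2}$ and $\xi=n^{-1/2}\sum_{i=1}^n\theta_i$, where the $\theta_i$ are i.i.d. centered random elements of $\mathbb Y$. The target is the number $l=\langle f,x\rangle$, and an estimator $\hat l$ is judged on a set $W$ by
$$\mathcal R[\hat l;W]=\sup_{x\in W}\mathbb E|\hat l-l|^2 .$$

**Example 1** The primitive of $x(t)=\sum_{i\ge1}x_i\cos it$ has sine coefficients $x_i/i$. Recovering $x(0)$ from a noisy primitive thus corresponds to $\mathbb X=\mathbb Y=\ell_2$, $(Ax)_i=x_i/i$ and $f=(1,1,\dots)$.

Goldenshluger & Pereverzev (2000) used the method of Lepski (1990) to adapt to the smoothness of $x$ in a Hilbert scale. Goldenshluger & Pereverzev (2001) [below, G&P] introduced a two-step rule that adapts to the smoothness of $f$ as well. Its risk bound, their Theorem 3.1, is our subject. A journal version appeared in 2003. We have not compared its text, and all our comments refer to the preprint.

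Unknown error behaviour is also studied by Bauer & Pereverzev (2005). Selection rules that use the exact variances of the competing estimators are analysed by Laurent, Ludeña & Prieur (2008) and Spokoiny & Vial (2009). Those results concern other estimators, and we know of no analysis of the two-step rule besides that of its authors.

The proof in G&P conditions on an event where the noise is moderate. Two lemmas, one with two cases, control the conditional law of the selected smoothness index, and the risk is then summed over the values of that index. Four ingredients are taken from the paper of 2000: the bias bound, the variance bound, the error bound for the correct index, and the treatment of the complementary event.

Our proof imports none of these. It rests on two simplifications.

(i) We compare both the selected estimator and the least regularized one with a single intermediate estimator. This gives an error bound for *every* outcome (Lemma 5.1). No conditioning, monotonicity of the selected parameters, or sum over smoothness indices is needed, and only one-dimensional distributions enter.

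(ii) Bias and variance both follow from one elementary estimate, obtained by splitting a vector into low and high frequencies. This replaces the Heinz inequality, the customary tool for such bounds [e.g., Natterer (1984)].

Several ideas are borrowed. That too small a threshold is exposed by the least regularized estimator is the idea of G&P. Deterministic treatments of the one-step Lepski rule are known [e.g., Mathé (2006)], as is truncating the selected parameter at a fixed level [e.g., Spokoiny & Vial (2009)]. The frequency splitting is the usual device of real interpolation [Bergh & Löfström (1976)].

Section 2 fixes the setting. Section 3 states the results and compares them with the original statements. Section 4 returns to Example 1, and the proofs are in Section 5.

## 2 Hilbert scale setup

Let $L$ be an unbounded positive self-adjoint operator in $\mathbb X$ with bounded inverse. It generates spaces $\mathbb X^t$ with norms $\|u\|_t=\|L^tu\|$ and balls $W_t(M)=\{u:\|u\|_t\le M\}$. The operator $A$ is linked to this scale as follows.

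**(A)** For some $a,d,D>0$ and all $u\in\mathbb X$, $\ d\|u\|_{-a}\le\|Au\|\le D\|u\|_{-a}$.

In particular, $A$ extends continuously to $\mathbb X^{-a}$. Fix $s\ge0$, and put $B=AL^{-s}$ and $T=B^*B$. Let $g_\alpha$ be Borel functions such that, on the spectrum of $T$,
$$|g_\alpha(\lambda)|\le\frac{c_0}{\max\{\alpha,\lambda\}},\qquad \frac{|1-\lambda g_\alpha(\lambda)|}{\alpha}\le\frac{c_0}{\max\{\alpha,\lambda\}} .\tag{1}$$
These are the endpoint cases of the conditions on $g_\alpha$ in G&P. The regularized estimators are
$$\hat l_\alpha=\langle y_\varepsilon,\phi_\alpha\rangle,\qquad \phi_\alpha=Bg_\alpha(T)L^{-s}f .$$
Thus $\hat l_\alpha-l=-b_\alpha(x)+\varepsilon\langle\xi,\phi_\alpha\rangle$, where $b_\alpha(x)=\langle f,x\rangle-\langle\phi_\alpha,Ax\rangle$.

Throughout, the smoothness indices $\mu$ of $x$ and $\nu$ of $f$ lie in the same range as in G&P:
$$-s\le\nu<a,\qquad -\nu<\mu\le 2s+a .\tag{2}$$

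Let $P_h$ be the spectral projection of $L$ for $(0,1/h]$, and let $Q_h=I-P_h$. By the spectral theorem,
$$\|P_hu\|_{t'}\le h^{t-t'}\|u\|_t\quad(t'\ge t),\qquad \|Q_hu\|_{t'}\le h^{t-t'}\|u\|_t\quad(t'\le t).\tag{3}$$
We impose the following condition on $f$, with a known constant $\bar N$.

**(S)** For $0<h\le1$,
$$\|P_hf\|_a\le\bar Nh^{\nu-a},\qquad\|Q_hf\|_{-s}\le\bar Nh^{\nu+s},\qquad\|Q_hf\|_{-\mu}\le\bar Nh^{\nu+\mu}.$$

By (2) and (3), every $f\in W_\nu(N)$ with $N\le\bar N$ satisfies (S).

Finally, put $r_t(\alpha)=\alpha^{(t-a)/(2(a+s))}$. For $t\le a$ and $0<\alpha\le1$, this quantity is at least $1$ and is non-increasing in both $t$ and $\alpha$.

**Lemma 2.1** *Let (A) and (S) hold. There is a constant $K=c(c_0,d,D)\bar N$ such that, for $0<\alpha\le1$ and $x\in W_\mu(M)$,*
$$\|\phi_\alpha\|\le Kr_\nu(\alpha),\qquad |b_\alpha(x)|\le KM\alpha^{\frac{\mu+a}{2(a+s)}}\,r_\nu(\alpha).$$

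## 3 Adaptive estimator

We recall the rule of G&P. The index $\nu$ is an unknown member of
$$\Delta_\nu=\{\underline\nu=\nu_0<\dots<\nu_m=\overline\nu\},\qquad\overline\nu<a .$$
Let $\delta$ be the smallest gap in the sequence $\nu_0,\dots,\nu_m,a$, and set
$$\rho=\frac{a-\underline\nu}{a-\overline\nu},\qquad p=\frac{4(a+s)\rho}{\delta},\qquad\tau=\varepsilon^{\frac{2(a+s)}{a-\overline\nu}},\qquad R=\varepsilon^{-\rho}.$$
Fix $q>1$ and $0<\underline\alpha\le\varepsilon^p$. The original choice is $\underline\alpha=\varepsilon^p$. Let $\Delta_\alpha$ consist of the points $q^i\underline\alpha\le1$, $i=0,1,\dots$.

Given $\varkappa>0$, let $\hat\alpha_j$ be the largest $\alpha\in\Delta_\alpha$ for which
$$|\hat l_\eta-\hat l_{\eta'}|\le2\varkappa\varepsilon\,[r_{\nu_j}(\eta)+r_{\nu_j}(\eta')]\quad\text{whenever }\eta,\eta'\in\Delta_\alpha,\ \ \eta,\eta'\le\alpha .\tag{4}$$
Let $j_+$ be the largest $j$ with $\hat\alpha_j\ge\tau$, and put $\hat\alpha_+=\hat\alpha_{j_+}$. If there is no such $j$, put $\hat\alpha_+=\tau$. The estimator is $\hat l_+=\hat l_{\hat\alpha_+}$.

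Note that $\underline\alpha\le\tau$, that $r_{\underline\nu}(\tau)=R$, and that $r_{\overline\nu}(\underline\alpha)\ge\underline\alpha^{-\delta/(2(a+s))}\ge R^2$. Hence
$$r_{\nu_i}(\tau)\le R\le r_{\nu_j}(\underline\alpha)\qquad\text{for all }i,j .\tag{5}$$

### 3.1 White noise model

A lower bound on the variance is needed at one point only.

**(F)** For some $c_*>0$, $\ \|\phi_{\underline\alpha}\|\ge c_*\sigma$, where $\sigma=R^2r_{\nu+\delta}(\underline\alpha)$.

One always has $\sigma\le r_\nu(\underline\alpha)$, with equality for $\underline\alpha=\varepsilon^p$. For $\underline\alpha=\varepsilon^{2p}$ one has $\sigma=r_{\nu+\delta/2}(\underline\alpha)$.

**Theorem 3.1** *Let (A), (S) and (F) hold, with $\nu\in\Delta_\nu$ and $\mu$ as in (2). Take any $C_1\ge1$ and $C_2\ge4K\sqrt\rho$, and put $\varkappa=C_2\sqrt{\ln\varepsilon^{-1}}$. Suppose that $\varepsilon$ is so small that*
$$\ln\varepsilon^{-1}\ge qC_1^2,\qquad\operatorname{card}\Delta_\alpha\le\varepsilon^{-1},\tag{6}$$
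$$\varepsilon\sqrt{\ln\varepsilon^{-1}}\le C_1\min\Big\{M,\ M^{-\frac{a-\overline\nu}{\mu+\overline\nu}}\Big\}.\tag{7}$$
*Then, with $C_3=180\,C_2^2\max\{qC_1^2,\,C_2/c_*\}$,*
$$\mathcal R[\hat l_+;W_\mu(M)]\le C_3\Big[M^{\frac{2(a-\nu)}{\mu+a}}\big(\varepsilon^2\ln\varepsilon^{-1}\big)^{\frac{\mu+\nu}{\mu+a}}+\mathbf 1\{\nu<\overline\nu\}\,\varepsilon^2(\ln\varepsilon^{-1})^{3/2}\Big].\tag{8}$$

**Remark 1** Theorem 3.1 of G&P assumes $\underline\alpha=\varepsilon^p$ and
$$f\in W_\nu(N),\quad N\le\bar N,\qquad \|\phi_\alpha\|\ge c_*r_\nu(\alpha)\ \text{ for all small }\alpha .\tag{9}$$
These imply (S), and also (F) for small $\varepsilon$. Condition (7) is their (21), and a constant $C_1<1$ only strengthens it. Condition (6) spells out their requirement that $\varepsilon$ be small. It involves neither $\mu$ nor $M$, and their grid has $O(\ln\varepsilon^{-1})$ points.

As in G&P, $C_2$ is determined by known quantities. The dependence of $C_3$ on $C_2$ is tacit there. Their factor $m$ in the remainder is improved to $\mathbf 1\{\nu<\overline\nu\}$. The choice $\underline\alpha=\varepsilon^{2p}$ gives the extension announced in the Remark that closes their Section 3.

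**Remark 2** The exponent of $M$ is printed in G&P as $(a-\nu)/(\mu+a)$. Their non-adaptive bound (14), and the substitution of their (37) in their proof, both give the exponent in (8). For $M\le1$, (8) implies the printed bound. For large $M$, Section 4 shows that no estimator attains the printed exponent under (S) and (F).

There is a reason for using (S) and (F) in place of (9).

**Proposition 3.1** *If (A) holds and $f\in\mathbb X^\nu$, then $\|\phi_\alpha\|=o(r_\nu(\alpha))$ as $\alpha\to0$.*

So no $f$ satisfies (9) exactly, and the printed theorem is true for an empty reason. Our proof makes no use of this. The weaker conditions (S) and (F) hold in natural problems such as Example 1.

### 3.2 Density model

Theorem 3.2 of G&P also needs an amendment. Its assumptions (P1) and (P2) require the covariance operator of $\theta_1$ to have finite trace and to dominate a positive multiple of the identity. This forces $\dim\mathbb X\le\dim\mathbb Y<\infty$, which is impossible because $L$ is unbounded. We keep their exponential moment condition and state the lower bound on the noise directly.

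**(P)** Uniformly in $x$, $\ \mathbb E\exp\{H_1\|\theta_1\|\}\le b_1$ for some $H_1,b_1>0$, and $\langle\theta_1,\phi_{\underline\alpha}\rangle$ has a density bounded by $1/(c_*\sigma)$.

**Theorem 3.2** *In the density model, let the assumptions of Theorem 3.1 hold with $\varepsilon=n^{-1/2}$, with (P) in place of (F), and with $C_2\ge4K_1\sqrt\rho$, where $K_1=K\max\{1,2\sqrt{b_1}/H_1\}$. If $n$ is so large that $\varkappa\le K\sqrt n/H_1$, then (8) holds with $4C_3$ in place of $C_3$.*

## 4 Differentiating a noisy function at a point

In Example 1 take $(Lu)_i=iu_i$, so that (A) holds with $a=d=D=1$. Let $s=1$, $\nu=-1/2\in\Delta_\nu$, $1\le\mu\le3$ and $g_\alpha(\lambda)=\lambda^{-1}\mathbf 1\{\lambda\ge\alpha\}$. With $h=\alpha^{1/4}\le1$, we have $(\phi_\alpha)_i=i\,\mathbf 1\{i\le1/h\}$ and $r_\nu(\alpha)=h^{-3/2}$. Moreover,
$$\frac{h^{-3}}{24}\le\|\phi_\alpha\|^2=\|P_hf\|_1^2\le h^{-3},\qquad\|Q_hf\|_{-t}^2=\sum_{i>1/h}i^{-2t}\le2h^{2t-1}\quad(t\ge1).$$
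Hence (S) and (F) hold with $\bar N=\sqrt2$ and $c_*=1/5$.

Condition (P) can be met as well. Let $\theta_1=Uu$, where $U$ is uniform on $[-1,1]$ and $u_i=i^{-(1+\delta)/2}$. Then $\theta_1$ is bounded and $\langle u,\phi_\alpha\rangle\ge r_{\nu+\delta/2}(\alpha)/8$. So (P) holds with $\underline\alpha=\varepsilon^{2p}$ and $c_*=1/4$.

To check the exponent of $M$, consider white noise and $\mu=1$. For an integer $J\ge1$, let $x_i=\varepsilon\sqrt J\,\mathbf 1\{J<i\le2J\}$. Then
$$\|Ax\|\le\varepsilon,\qquad\langle f,x\rangle=\varepsilon J^{3/2},\qquad\|x\|_1\le M:=2\varepsilon J^2 .$$
The laws of the data under $0$ and $x$ have Kullback–Leibler divergence at most $1/2$. By the two-point bound [Tsybakov (2009), Theorem 2.2], every estimator therefore has risk at least $c\langle f,x\rangle^2=c'M^{3/2}\varepsilon^{1/2}$ on $W_1(M)$, with absolute constants $c,c'>0$.

Choose $J$ so that $M\asymp\ln\varepsilon^{-1}$, which (7) allows. The lower bound is then of order $\varepsilon^{1/2}(\ln\varepsilon^{-1})^{3/2}$, whereas the printed exponent would give a risk $O(\varepsilon^{1/2}\ln\varepsilon^{-1})$.

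## 5 Proofs

### 5.1 Bias and variance

**Proof of Lemma 2.1** Put $h=\alpha^{1/(2(a+s))}$. By (A), $|\langle u,v\rangle|\le d^{-1}\|u\|_{a+s}\|Bv\|$ for all $v\in\mathbb X$. By the Riesz theorem, every $u\in\mathbb X^{a+s}$ therefore equals $B^*z$ for some $z$ with $\|z\|\le\|u\|_{a+s}/d$. In particular, by (S) and (3),
$$L^{-s}P_hf=B^*z,\quad\|z\|\le\bar Nh^{\nu-a}/d,\qquad L^sP_hx=B^*w,\quad\|w\|\le Mh^{\mu-2s-a}/d .$$

Suppose that $|\psi(\lambda)|\le c_0/\max\{\alpha,\lambda\}$. Then $\|B\psi(T)\|\le c_0h^{-a-s}$ and $\|B\psi(T)B^*\|\le c_0$. Since $L^{-s}f=L^{-s}Q_hf+B^*z$, we get
$$\|B\psi(T)L^{-s}f\|\le K_0h^{\nu-a},\qquad K_0=c_0(1+1/d)\bar N .\tag{10}$$
By (1), this applies to $\psi=g_\alpha$, which gives the bound on $\|\phi_\alpha\|$. It also applies to $\psi(\lambda)=(1-\lambda g_\alpha(\lambda))/\alpha$, which gives
$$|b_\alpha(P_hx)|=|\langle(I-Tg_\alpha(T))L^{-s}f,B^*w\rangle|\le\alpha K_0h^{\nu-a}\|w\|\le K_0Mh^{\mu+\nu}/d .$$
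For the high frequencies, (A), (S) and (3) yield
$$|b_\alpha(Q_hx)|\le\|Q_hf\|_{-\mu}\|x\|_\mu+D\|\phi_\alpha\|\,\|Q_hx\|_{-a}\le(\bar N+DK_0)Mh^{\mu+\nu}.$$
The lemma follows with $K=\bar N+(1+D+1/d)K_0$. ∎

**Proof of Proposition 3.1** Fix $t>0$ and split $f=P_tf+Q_tf$. As above, $L^{-s}P_tf=B^*z$ for some $z$. So $P_tf$ contributes to $\phi_\alpha$ a vector of norm at most $c_0\|z\|$, whatever $\alpha$ is. By Lemma 2.1, the contribution of $Q_tf$ has norm at most $c\|Q_tf\|_\nu r_\nu(\alpha)$. Since $r_\nu(\alpha)\to\infty$,
$$\limsup_{\alpha\to0}\|\phi_\alpha\|/r_\nu(\alpha)\le c\|Q_tf\|_\nu ,$$
and the right side tends to $0$ as $t\to0$. ∎

### 5.2 White noise model

The next lemma involves no probability. It holds for arbitrary real numbers $l$ and $\hat l_\alpha$.

**Lemma 5.1** *Let $\nu\in\Delta_\nu$, and let $\alpha_*\in\Delta_\alpha$ satisfy $\alpha_*\ge\tau$. Put*
$$Z_\alpha=\frac{\hat l_\alpha-l}{\varkappa\varepsilon r_\nu(\alpha)},\qquad Z=\max\big\{|Z_\alpha|:\ \alpha\in\Delta_\alpha\cup\{\tau\},\ \alpha\le\alpha_*\big\}.$$
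*Let $E$ be the event that $\nu<\overline\nu$ and $|\hat l_{\underline\alpha}-l|\le6\varkappa\varepsilon r_{\nu+\delta}(\underline\alpha)$. Then*
$$|\hat l_+-l|\le\varkappa\varepsilon\max\big\{6r_\nu(\alpha_*),\ \ 3RZ\,\mathbf 1\{Z>2\},\ \ 6R\,\mathbf 1_E\big\}.\tag{11}$$

**Proof** After shifting and rescaling, we may take $l=0$ and $\varkappa\varepsilon=1$. Write $\nu=\nu_k$, and let $\gamma=\min\{\hat\alpha_+,\alpha_*\}\ge\tau$. If $j_+$ exists, use (4) to compare both $\hat l_+$ and $\hat l_{\underline\alpha}$ with $\hat l_\gamma$:
$$|\hat l_+|\le4r_{\nu_{j_+}}(\gamma)+Zr_\nu(\gamma),\qquad|\hat l_{\underline\alpha}|\le4r_{\nu_{j_+}}(\underline\alpha)+Zr_\nu(\gamma).\tag{12}$$
By (5), $|\hat l_+|\le(4+Z)R$. This also holds if $j_+$ does not exist, since then $\hat l_+=\hat l_\tau$. The case $Z>2$ follows.

Let $Z\le2$. The triangle inequality gives (4) for $j=k$ and $\alpha=\alpha_*$. Hence $\hat\alpha_k\ge\alpha_*\ge\tau$, so $j_+$ exists and $j_+\ge k$.

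If $j_+=k$, then $\gamma=\alpha_*$, and (12) gives $|\hat l_+|\le6r_\nu(\alpha_*)$.

If $j_+>k$, then (12) and (5) give $|\hat l_{\underline\alpha}|\le6r_{\nu_{j_+}}(\underline\alpha)\le6r_{\nu+\delta}(\underline\alpha)$. So $E$ occurs, and $|\hat l_+|\le(4+Z)R\le6R$. ∎

**Proof of Theorem 3.1** Fix $x\in W_\mu(M)$. We treat the three terms of (11) in turn.

$1^0$. Put $\bar\varepsilon=\varepsilon\sqrt{\ln\varepsilon^{-1}}/C_1$ and $\alpha_\circ=(\bar\varepsilon/M)^{2(a+s)/(\mu+a)}$. Condition (7) says exactly that
$$\bar\varepsilon^{\,2(a+s)/(a-\overline\nu)}\le\alpha_\circ\le1 .$$
The left side is at least $q\tau$, because $\bar\varepsilon^2\ge q\varepsilon^2$ by (6) and $a+s\ge a-\overline\nu$. So the largest grid point $\alpha_*\le\alpha_\circ$ satisfies $\alpha_*>\alpha_\circ/q\ge\tau$. Since $a-\nu\le a+s$ and $\varkappa\varepsilon=C_1C_2\bar\varepsilon$,
$$\varkappa^2\varepsilon^2r_\nu^2(\alpha_*)\le q\varkappa^2\varepsilon^2r_\nu^2(\alpha_\circ)=qC_1^2C_2^2\,M^{\frac{2(a-\nu)}{\mu+a}}\,\bar\varepsilon^{\frac{2(\mu+\nu)}{\mu+a}} .\tag{13}$$

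$2^0$. Let $\alpha\le\alpha_*$. By Lemma 2.1, the normal variable $Z_\alpha$ satisfies
$$|\mathbb EZ_\alpha|\le\frac{K\bar\varepsilon}{\varkappa\varepsilon}\le1,\qquad\operatorname{Var}Z_\alpha\le\frac{K^2}{\varkappa^2}\le\frac1{16\ln R}\le1 .$$
Consequently,
$$\mathbb EZ_\alpha^4\le16,\qquad\mathbb P\{|Z_\alpha|>2\}\le2R^{-8}.\tag{14}$$
By (6), $Z$ is a maximum of at most $1+\varepsilon^{-1}\le R^2$ terms. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[Z^2\mathbf 1\{Z>2\}\big]\le\sum_\alpha\mathbb E\big[Z_\alpha^2\mathbf 1\{|Z_\alpha|>2\}\big]\le R^2\cdot4\sqrt2\,R^{-4}\le6R^{-2}.$$

$3^0$. On $E$, the variable $\langle\xi,\phi_{\underline\alpha}\rangle$ lies in a fixed interval of length $12\varkappa\sigma R^{-2}$. By (F), its density is at most $1/(\sqrt{2\pi}\,c_*\sigma)$. Thus
$$\mathbb P(E)\le5\varkappa c_*^{-1}R^{-2}\,\mathbf 1\{\nu<\overline\nu\}.\tag{15}$$

Squaring (11) and taking expectations, we obtain
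$$\mathbb E|\hat l_+-l|^2\le\varkappa^2\varepsilon^2\big[36r_\nu^2(\alpha_*)+54+180\varkappa c_*^{-1}\mathbf 1\{\nu<\overline\nu\}\big].$$
Since $r_\nu(\alpha_*)\ge1$ and $\bar\varepsilon^2\le\varepsilon^2\ln\varepsilon^{-1}$, (13) now yields (8). ∎

### 5.3 Density model

We use two standard facts about i.i.d. real variables $U_1,\dots,U_n$ and their normalized sum $S=n^{-1/2}\sum_i U_i$.

(a) If $\mathbb EU_1=0$ and $\mathbb E|U_1|^j\le j!\,vc^{j-2}/2$ for all $j\ge2$, then
$$\mathbb P\{|S|\ge t\}\le2\exp\Big\{-\frac{t^2}{2(v+ct/\sqrt n)}\Big\}.$$
This is Bernstein's inequality [Boucheron, Lugosi & Massart (2013), Section 2.8].

(b) If $U_1$ has a density bounded by $\Lambda$, then $S$ has a density bounded by $\sqrt2\Lambda$ [Rudelson & Vershynin (2015), combining results of Rogozin and Ball].

**Proof of Theorem 3.2** Normality was used only for (14) and (15). Let $U_i=\langle\theta_i,\phi_\alpha\rangle/r_\nu(\alpha)$. Then $Z_\alpha=\mathbb EZ_\alpha+S/\varkappa$, and $|\mathbb EZ_\alpha|\le1$ for $\alpha\le\alpha_*$ as before.

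Since $|U_i|\le K\|\theta_i\|$, condition (P) shows that (a) applies with $c=K/H_1$ and $v=2b_1c^2\le K_1^2/2$. As $b_1\ge1$, we have $c\varkappa/\sqrt n\le c^2\le v$. Therefore
$$\mathbb P\{|S|>\varkappa\}\le2e^{-\varkappa^2/(2K_1^2)}\le2R^{-8},\qquad\mathbb ES^4\le3\mathbb EU_1^4\le72b_1c^4\le\varkappa^4 .$$
These bounds give (14). By (b) and (P), inequality (15) holds with $12\sqrt2<20$ in place of $5$, which accounts for the constant $4C_3$. ∎
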